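# The satisfiability threshold of locked occupation problems with Poisson degrees and large arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a nonempty finite set $A$ of positive integers, no two of them consecutive. In the associated locked occupation problem, each constraint requires the sum of $K$ binary variables to lie in $A$. We determine the satisfiability threshold of this problem in the truncated Poisson ensemble for every $K\ge K_0(A)$. It is the connectivity at which the replica symmetric entropy vanishes, as predicted by Zdeborová and Mézard. In a window below the threshold, this entropy also gives the exponential number of solutions.

---

Near its satisfiability threshold, a random constraint satisfaction problem usually has clusters of solutions of very different sizes, and predicting the threshold requires replica symmetry breaking. Zdeborová and Mézard [1] singled out the *locked* problems, whose clusters are single points. They predicted that such a problem becomes unsatisfiable exactly when the entropy computed by belief propagation (BP) reaches zero, and they tabulated this point for truncated Poisson degrees.

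The prediction has been proved in cases where all BP messages are equal, so that the entropy is given by the first moment [2]. These include parity checks [3], regular 1-in-$K$ satisfiability [4,5] and regular 2-in-4 satisfiability [6]. With Poisson degrees and no symmetry between 0 and 1, the messages fluctuate, and each depends on the graph at all distances. For $K$-SAT, Ding, Sly and Sun [7] dealt with such fluctuations by conditioning on deep neighborhoods and isolating rare defects, and the threshold has recently been obtained for all $K$ [8,9]. The upper bounds there come from interpolation, which needs a convexity property that is not known for occupation constraints.

Here we prove the prediction in the truncated Poisson ensemble for every fixed locked set of positive sums, once $K$ is large enough. There are two main steps. The first shows that, away from nearly integer configurations, the BP marginals maximize the Bethe entropy. This controls the first and the second moment together, and replaces interpolation. The second turns a probability $e^{-o(N)}$ of having many solutions into a probability close to one. It is needed because a nearly satisfying assignment of a locked problem has no evident local repair.

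***Definition –*** Let $A$ be a nonempty finite set of positive integers with no two consecutive elements. Put $r_0=\min A$ and $R=\max A$. An instance has $N$ variables, of degrees $l_i$, and $M=\sum_i l_i/K$ constraints with $K$ slots each. The slots are matched uniformly at random to the half-edges of the variables. A solution is a $\sigma\in\{0,1\}^N$ whose sum over the slots of each constraint lies in $A$, and $Z$ is the number of solutions.

"With high probability" (whp) refers to $N\to\infty$ at fixed $K$. The probability that no constraint repeats a variable stays bounded away from zero, so our results also hold under that condition.

In the *truncated Poisson ensemble* the degrees are independent with law $Q_c(l)\propto c^l/l!$ for $l\ge2$, conditioned on $K$ dividing their sum. The mean degree $\bar l$ increases with $c$. For any degree law $Q$, let $\hat E$ denote the average under $\hat Q(l)=lQ(l)/\bar l$.

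Let $e_r$ be the elementary symmetric polynomials, and put $P_k=\sum_{r\in A}e_{r-k}$. In terms of likelihood ratios, the BP equation of [1] reads
$$
\psi\overset d=\frac{P_1(x_1,\dots,x_{K-1})}{P_0(x_1,\dots,x_{K-1})},\qquad x\overset d=\psi_1\cdots\psi_{l-1},\quad l\sim\hat Q, \tag{1}
$$
where all copies are independent. The entropy of a solution of (1) is
$$
s=\frac{\bar l}{K}\,E\log P_0(x_1,\dots,x_K)-E_{l\sim Q}\big[(l-1)\log(1+\psi_1\cdots\psi_l)\big]. \tag{2}
$$

***Phase diagram –*** Put $\Lambda=\log K$ and
$$
G(y)=\sum_{r\in A}\frac{y^r}{r!},\qquad \theta_*=e^{-\lambda_*}=\max_{y>0}\frac{\log G(y)}{y}.
$$
Keeping one term of $G$ gives $\theta_*\ge1/e$, and $G(y)<e^y$ gives $\theta_*<1$. Let $Y_*$ be the set of maximizers.

Fix a large constant $C_0$. A degree law is *admissible* if
$$
C_0^{-1}<K\hat E\theta_*^l<C_0,\qquad \frac K{\bar l}\,Q(l<\Lambda/20)<K^{-1/5},\qquad \hat Ee^l<K^{C_0}. \tag{3}
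$$
For admissible $Q$ and large $K$, Lemma 2 below gives one solution of (1) for each $y_*\in Y_*$. We call these solutions the *branches*, and let $s(Q)$ be the largest of their entropies. If $A=\{r\}$ there is a single branch.

Write $(1-\theta_*)c=\Lambda+t$. The *window* is the range $|t|\le t_0$, where $t_0$ is a large constant depending on $A$. In it $K\hat E\theta_*^l\to\theta_*e^{-t}$ as $K\to\infty$, and Chernoff's bound shows that $Q_c$ is admissible for a suitable $C_0$.

**Theorem 1.** *Let $K\ge K_0(A)$. The function $s(Q_c)$ has exactly one zero $c_s$ in the window. The truncated Poisson ensemble has exponentially many solutions whp for every $0<c<c_s$, and no solution whp for every $c>c_s$. For $c<c_s$ in the window, $N^{-1}\log Z\to s(Q_c)$ in probability. As $K\to\infty$, the threshold connectivity is*
$$
l_s=\frac{\log K+1-\log\min Y_*}{1-\theta_*}+o_K(1).
$$

| problem | $y_*$ | $\theta_*$ | $\lim l_s/\log K$ |
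|---|---|---|---|
| 1-in-$K$ | 2.72 | 0.368 | 1.58 |
| 2-in-$K$ | 3.84 | 0.520 | 2.08 |
| 1-or-3-in-$K$ | 3.45 | 0.676 | 3.08 |

*Table I. Rounded values of the constants for three examples.*

We deduce Theorem 1 from a statement for general degree laws.

**Theorem 2.** *Let $K\ge K_0(A,C_0)$. Let $Q$ be admissible, with $Q(0)=Q(1)=0$ and $Q(2),Q(3)>0$. Take degree sequences whose empirical law tends to $Q$, with $N^{-1}\sum_ie^{10l_i}$ bounded. If $s(Q)<0$, then $Z=0$ whp. If $s(Q)>0$, then $N^{-1}\log Z\to s(Q)$ in probability.*

Until the end of the proof of Proposition 4, $C$ denotes a constant independent of $K$ and $Q$, and $K$ is large. A variable is *short* if its degree is below $\Lambda/20$, and *long* otherwise.

***A single constraint –*** The first lemma is where locking enters the large-$K$ analysis.

**Lemma 1.** *(a) The set $Y_*$ is finite, and $(\log G)''<0$ on it. (b) There is $\theta'<\theta_*$ such that $G^{(k)}(y)\le e^{\theta'y}$ for all $k\ge1$ and $y\ge0$.*

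*Proof.* (a) At a maximizer, $\log G=yG'/G>0$ and $(\log G)''\le0$. Equality would make $y$ algebraic. Then $\log G(y)$ would be a nonzero algebraic number with algebraic exponential, contrary to the Hermite–Lindemann theorem. So the maximizers are isolated, and they lie in a compact set.

(b) Let $B$ be a finite set of nonnegative integers with no two consecutive and with a positive element. Define $G_B$ and $\theta_B=e^{-\lambda_B}$ as above. Since $G^{(k)}=G_B$ for the nonnegative part $B$ of $A-k$, it suffices to prove $\theta_{B+1}>\theta_B$.

The set $B$ does not contain both 0 and 1, so $\theta_B$ is attained at some $y>0$. The law $\rho(r)\propto y^r/r!$ on $B$ has mean $m=\theta_By=\log G_B(y)$. Its relative entropy with respect to Poisson$(m)$ is $m\lambda_B$.

Moving the elements of $B$ toward the mode shows that the Poisson mass of $B$ is at most that of the even or of the odd integers. It is therefore at most $e^{-m}\cosh m$, and $m\lambda_B\ge m-\log\cosh m$.

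Take $y'=y(1+1/m)$. Jensen's inequality under $\rho$ gives
$$
\log G_{B+1}(y')-\theta_By'\ge\lambda_B+m\log(1+1/m)-1\ge m\log(1+1/m)-\frac{\log\cosh m}{m}.
$$
The last expression is positive. For $m\le3/2$, use $\log\cosh m\le m^2/2$. For $m\ge3/2$, use $\log\cosh m<m-1/2\le m^2\log(1+1/m)$. ∎

***Belief propagation –*** Put $g=G'/G$. Fix a small $\delta_0>0$ such that $g'<0$ within distance $\delta_0$ of $Y_*$. For a law of $\psi$ on $(0,\infty)$, write $\theta=E\psi$ and $\mu=(K-1)\hat E\theta^{l-1}$.

**Lemma 2.** *For admissible $Q$ and $y_*\in Y_*$, equation (1) has exactly one solution with $E\psi^2\le\theta_*^{3/2}$ and $|\mu-y_*|\le\delta_0$. Its messages are measurable functions of the underlying Galton–Watson tree. Moreover $\theta=\theta_*+O(1/\Lambda)$, $\|\psi-g(\mu)\|_3\le K^{-1/C}$, and its entropy satisfies*
$$
\frac K{\bar l}\,s=\log G(\mu)-\theta\mu+K\hat E[\theta^l/l]+O(K^{-1/C}). \tag{4}
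$$

*Proof.* Take any input law with the two stated bounds and with $E\psi^{-1}\le C$. Conditions (3) give $\theta=\theta_*+O(1/\Lambda)$ and
$$
K\hat E\big[l^2\theta_*^{3(l-2)/2}\big]\le K^{-1/C},\qquad K\hat E[l\theta^l]\le C\Lambda. \tag{5}
$$
In particular $KEx^2\le K^{-1/C}$.

Let $y=\sum x_j$, and let $y'$ be this sum without its $R$ largest terms. From $y'e_{r-1}\le re_r\le ye_{r-1}$ we get
$$
P_k/P_0\le(R/y')^k,\qquad P_0/P_1\le y. \tag{6}
$$

Every fixed moment of $1/y'$ is bounded. To see this, split the terms into $R+1$ nearly equal groups, so that $y'$ is at least the smallest group sum. The lower-tail bound for nonnegative summands shows that a group sum is below half its mean with probability at most $\exp(-K^{1/C})$. Its negative moments are at most polynomial in $K$, by the arithmetic–geometric mean inequality and the bound $Ex^{-1/C}\le\hat Ee^l$. Now apply Cauchy–Schwarz.

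For bounded $y$ we have $P_k=G^{(k)}(y)+O(\sum x_j^2)$. Chebyshev's inequality therefore shows that the output $\tilde\psi$ of (1) satisfies $\|\tilde\psi-g(\mu)\|_3\le K^{-1/C}$.

*Existence.* Parametrize the input by $\mu\in[y_*-\delta_0,y_*+\delta_0]$ and the law of $\xi=\psi/\theta$, subject to $E\xi=1$, $E\xi^3\le\theta_*^{-1/2}$ and $E\xi^{-1}\le2R$. This set is convex and compact. Send $\xi$ to $\tilde\psi/E\tilde\psi$, and send $\mu$ to the point of the interval nearest to $\mu+E\tilde\psi-\theta$. This is a continuous self-map, so it has a fixed point by Schauder's theorem. Since $g$ decreases and $g(y_*)=\theta_*$, both endpoints are moved inward. Hence $E\tilde\psi=\theta$ at the fixed point.

*Uniqueness.* Any solution has $E\psi^{-1}\le\mu$ by (6). As in [10], run two stationary solutions $\psi,\psi'$ on the same tree, conditionally independently given the tree. Put $\Delta=\|\psi-\psi'\|_2$ and $\tilde x=x+x'$. Telescoping the products and using (5) gives
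$$
KE(x-x')^2\le K^{-1/C}\Delta^2,\quad KE|x-x'|\le C\Lambda\Delta,\quad KE\big[\tilde x|x-x'|\big]\le K^{-1/C}\Delta .
$$

The derivative of $P_1/P_0$ in $x_j$ is $(P_2P_0-P_1^2)/(P_0+x_jP_1)^2$, where the polynomials now omit $x_j$. Integrating along a segment gives
$$
\psi-\psi'=\sum_j(\chi+E_j)(x_j-x_j'),
$$
where $\chi<0$ is the mean of $g'$ between $\mu$ and $\mu'$. By the estimates above, for any $j,k$ we have $|E_j|\le V+V'\min(1,\tilde x_j+\tilde x_k)$. Here $V,V'$ do not depend on coordinates $j,k$, with $\|V\|_2\le K^{-1/C}$ and $\|V'\|_2\le C$.

Expanding the square now yields $\|\psi-\psi'-\chi(\mu-\mu')\|_2=o_K(1)\Delta$. The mean $\theta-\theta'$ and the number $\chi(\mu-\mu')$ have opposite signs, so both are $o_K(1)\Delta$. Thus $\Delta=0$, which proves uniqueness and measurability.

Finally, insert $E\log P_0=\log G(\mu)+O(K^{-1/C})$ and $\log(1+x)=x+O(x^2)$ in (2) to obtain (4). ∎

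In particular $\mu=y_*+O(1/\Lambda)$ and $Ks/\bar l=O(1/\Lambda)$. Uniqueness and the moment bounds also show that $s(Q)$ is continuous along convergent laws with bounded $Ee^{2l}$. Along such sequences admissibility is an open condition.

***Expansion –*** Call degree sequences *tame* if their empirical law converges to an admissible $Q$ and $N^{-1}\sum e^{2l_i}$ is bounded. Degrees 0 and 1 are allowed. The random instance then converges locally to the Galton–Watson factor tree. By bounded differences, the frequency of each finite neighborhood is exponentially concentrated.

For a set $U$ of constraints, put $u=|U|/M$, and let $n_i(U)$ count the edges from $i$ to $U$. A *stopping set* [11] is a set of variables that occupies exactly one slot of no constraint. Because $A$ is locked, any two solutions differ on a stopping set. Let $Z_{\rm st}$ count the stopping sets of total degree at most $u_1M$, where $u_1=(\theta_*/2e^3)^2$.

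**Lemma 3.** *For every $\kappa>0$ there is $u_0>0$ such that the following hold for large $K$, tame degrees and large $N$.*

*(a) Except with probability $K^{-3(R+1)M}$, every $U$ satisfies*
$$
\sum_i\prod_{a\in\partial i}z_a\le\frac M{\sqrt\Lambda},\qquad z_a=\theta_*\big(1+\Lambda^{-1/4}(1_{a\in U}-u)\big). \tag{7}
$$

*(b) $Ee^{8X}\le e^{o(N)}$, where*
$$
X=\max_{|U|\le u_0M}\Big(\sum_{i:\,n_i(U)>\kappa\Lambda}n_i(U)-4|U|\Big). \tag{8}
$$

*(c) $EZ_{\rm st}\le e^{N\varsigma+o(N)}$, where $\varsigma=Q(0)+e^6KQ(1)^2/\bar l$.*

*Proof.* For fixed $U$, at the cost of a factor $KM+1$, we may attach each half-edge to $U$ independently with probability $u$.

(a) Short variables contribute at most $2K^{-1/5}M$. Each other term is at most $K^{-1/C}$, and their means add up to at most $CM/\Lambda$. Apply Chernoff's bound and sum over the $2^M$ sets.

(b) We have $E[u^{-n_i/2};\,n_i>\kappa\Lambda]\le2^{l_i}u^{\kappa\Lambda/2}$. By (3), these expectations add up to at most $uM$ when $u\le u_0$. Let $X_U$ be the expression maximized in (8). Then $Eu^{-X_U/2}\le(KM+1)(eu^2)^{uM}$. There are at most $(e/u)^{uM}$ sets of this size, and we may take $u_0\le e^{-16}$.

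(c) For any $x,y>0$, the expected number of stopping sets of total degree $w=\omega M$ is at most
$$
\prod_i(1+x^{l_i})\,\big((1+y)^K-Ky\big)^M(xy)^{-w}\Big/\binom{KM}{w}.
$$
Take $x=e^3\sqrt\omega\le\theta_*/2$ and $y=\sqrt\omega/K$. By (3), $\sum_{l_i\ge2}x^{l_i}\le w$. If $N_k$ variables have degree $k$, the logarithm of the bound is at most $N_0+N_1e^3\sqrt\omega-\omega M$. Maximize over $\omega$. ∎

Since $Z\le K^{(R+1)M}$, instances that violate (7) are negligible in all the moments considered below.

***The maximum of the Bethe entropy –*** A *pseudomarginal* $\nu$ gives each variable a number $\nu_i\in[0,1]$, and each constraint a law $\nu_a$ on its satisfying patterns whose marginals are the $\nu_i$. On a finite instance we allow a total discrepancy $o(N)$ in these marginals. With $h$ denoting Shannon entropy, put
$$
B(\nu)=\sum_ah(\nu_a)-\sum_i(l_i-1)h(\nu_i).
$$
We call $\nu$ *undecided* if $\sum_il_i\min(\nu_i,1-\nu_i)\ge u_1M/2$.

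On the tree, each branch defines a pseudomarginal $(p_i,\tau_a)$ by
$$
\frac{p_i}{1-p_i}=\prod_{a\in\partial i}\psi_{a\to i},\qquad \tau_a(\sigma)\propto 1_{|\sigma|\in A}\prod_{j\in\partial a}x_{j\to a}^{\sigma_j}.
$$
Its Bethe entropy per variable is (2).

**Proposition 4.** *Let $\kappa$ be a sufficiently small constant. Consider instances with tame degrees that satisfy (7) and converge locally to the tree. Every undecided $\nu$ satisfies*
$$
B(\nu)\le Ns(Q)+X+o(N).
$$
*If $X=o(N)$ and $B(\nu)\ge Ns(Q)-o(N)$, then every local limit of $(\nu_i)$ equals $(p_i)$ for some branch.*

*Proof.* Pass to a subsequence along which the instances marked by $\nu$ converge locally and $X/N$ converges. We work on the limit tree, where the marginals agree exactly. Global sums, as well as $M$, $|U|$ and $X$, now denote densities per variable. We rearrange sums by the mass transport principle [12], and all terms are integrable by the proof of Lemma 2. By approximation with local functions, (7) and (8) apply to sets $U$ defined measurably from the marked tree, with $u<u_0$ in (8). We may assume $B(\nu)\ge s(Q)\ge-CM/\Lambda$.

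*Step 1: almost all constraints are close to one branch.* Let $T_a$ be the relative entropy of $\nu_a$ with respect to the product of its marginals. Then $B(\nu)=\sum_ih(\nu_i)-\sum_aT_a$.

Split the variables of $a$ in any way into *fine* and *coarse* ones. Put $m_a=\sum_{\rm fine}\nu_j$, and let $J$ be a sum of independent Bernoulli$(\nu_j)$ variables over the coarse $j$. Apply the variational formula for relative entropy to $\lambda_*\sum_{\rm fine}\sigma_j$. Poisson approximation and $\log x\le x-1$ then give
$$
\lambda_*m_a-T_a\le\Xi_a-1+C\sum_{\rm fine}\nu_j^2,\qquad \Xi_a=e^{-m_a}EG^{(J)}(m_a/\theta_*). \tag{9}
$$
Lemma 1 gives $\Xi_a\le1$.

For now, let fine mean $\nu_j\le\Lambda^{-1/2}$. There are $O(M/\sqrt\Lambda)$ coarse variables. For fine ones, use $h(\nu)\le z+\nu\log(1/z)$ with $z=\prod_az_a$. Together with (7) and (9), this gives for every $U$
$$
\sum_a(1-\Xi_a)+\sum_am_a\log\big(1+\Lambda^{-1/4}(1_{a\in U}-u)\big)\le CM/\sqrt\Lambda .
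$$
Taking $U=\emptyset$ shows that $\Xi_a=1-o_K(1)$ for all but $o_K(1)M$ constraints. Taking $U=\{a:m_a>\bar m\}$, where $\bar m$ is the average of $m_a$, shows that $\sum|m_a-\bar m|=o_K(1)M$.

By Lemma 1, $\Xi_a\to1$ leaves only two possibilities:

- $m_a/\theta_*$ approaches $Y_*$, and $P(J=0)\to1$;
- $m_a\to0$, and $P(J\in A)\to1$.

In the second case $J$ concentrates on one value, because it is unimodal and $A$ is locked. Hence $\sum_{j\in\partial a}\nu_j(1-\nu_j)\to0$. This cannot hold for almost all constraints, since $\nu$ is undecided.

So there is $m_*=\theta_*y_*$, with $y_*\in Y_*$, such that all but $o_K(1)M$ constraints satisfy
$$
\max_{j\in\partial a}\nu_j=o_K(1),\qquad \sum_{j\in\partial a}\nu_j=m_*+o_K(1). \tag{10}
$$

Fix the branch of $y_*$. Put $\Delta_j=\nu_j-p_j$. Let $D_j$ and $D_a$ be the relative entropies of $\nu_j$ and $\nu_a$ with respect to $p_j$ and $\tau_a$. The linear terms cancel by the BP equations, and so
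$$
B(p)-B(\nu)=\sum_jD_j-\sum_a\ell_a,\qquad \ell_a=\sum_{j\in\partial a}D_j-D_a. \tag{11}
$$
An inequality $\ell_a\le\sum_jw_j$ is said to *charge* $w_j$ to $j$. We will choose such inequalities so that each variable is charged less than $D_j$ in total, or zero if $D_j=0$. We repeatedly use $D_j\ge\Delta_j^2/(2\max(\nu_j,p_j))$.

*Step 2: three ways to charge.* Let $\varepsilon=K^{-\gamma}$, with $\gamma$ a small constant, and let $L$ be a large constant chosen afterwards. A constraint is *plain* if it contains no short variable. A long variable is *shared in $a$* if one of its constraints other than $a$ is not plain.

A constraint $a$ is *good* if all of the following hold:

- it contains at most $L$ short variables;
- the sum of $\min(x_{j\to a},\varepsilon^{20})$ over its long variables is within $\varepsilon^9$ of $\mu$;
- the same sum over its shared variables is at most $\varepsilon^9$.

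A variable is *good* if its degree is at most $\Lambda^{3/2}$, and at most $L$ of its constraints contain another short variable or send it a message above $\theta+\varepsilon$. Other vertices are *bad*. A constraint is *sound* if it, its variables, and all their constraints are good.

Let $a$ be sound. By (6), its variables satisfy $x_{j\to a},\,p_j\le C(\theta+\varepsilon)^{l_j}$, and its outgoing messages lie in $[1/C,C]$. Each of its long variables has $p_j\le\varepsilon^8$, and its shared variables have total $p$-mass at most $\varepsilon^8$. If $a$ is also plain, its outgoing messages are $\theta+O(\varepsilon^8)$.

Call a long variable *raised* if $\nu_j>\varepsilon^{-2}p_j$. Then $D_j\ge\gamma\Lambda\nu_j$.

**(I)** *For any $a$ and $i\in\partial a$, one may charge $0$ to $i$ and $D_j$ to each other $j$. Alternatively one may charge $(1-q)D_j$ to every $j$, where $q=1/(7R)$.*

We call these the *rooted* and the *uniform* charge. The first is the inequality $D_a\ge D_i$. For the second, put $d_j=\nu_j\log(\nu_j/p_j)-\Delta_j$. The log-sum inequality gives $\sum d_j\le RD_a$, because each pattern has at most $R$ ones. If $p_j\le1/2$, then $D_j\le d_j+2\Delta_j^2\le5d_j$. There are at most $2R$ other variables, and each has $D_j\le D_a$.

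**(II)** *For sound $a$ and $i\in\partial a$, one may charge $0$ to $i$, $C\nu_j$ to each raised $j\ne i$, and $D_j$ to the rest.* **(II′)** *One may also lower the charge of the shared non-raised variables to $C\varepsilon^3D_j$, if $i$ is charged $C\varepsilon^3D_i$.*

For $S\subset\partial a$, the variational formula gives
$$
\ell_a\le\sum_{j\notin S}D_j+\Phi_S-1,\qquad \Phi_S=E_{\tau_a}\prod_{j\in S}\Big(1+\Delta_j\frac{\sigma_j-p_j}{p_j(1-p_j)}\Big). \tag{12}
$$
The linear terms of $\Phi_S$ vanish. By (6) and soundness, the coefficient of $\prod_{j\in I}\Delta_j$ is at most $C^{|I|}$ in absolute value. Since $\sum|\Delta_j|\le2R$, we get $\Phi_S-1\le C\sum_{j<k}|\Delta_j\Delta_k|$, summed over $S$.

For (II), let $S$ consist of $i$ and the raised variables. For (II′), add the shared non-raised variables, over which $(\sum|\Delta_j|)^2\le2\varepsilon^6\sum D_j$.

Next fix $\delta_1<m_*/2$ such that $e^{-m}G(m/\theta_*)$ has negative second derivative for $|m-m_*|\le\delta_1$. Fix a small $\delta>0$, and call a raised variable *big* if $\nu_j>\delta$.

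**(III)** *Let $C_1$ be any constant. For plain sound $a$, one may charge*

- *$\varepsilon^5D_j$ to non-raised variables;*
- *$C(\nu_j^2+\nu_j/\Lambda)+\varepsilon^5D_j$ to raised variables that are not big;*
- *$\lambda_*\nu_j-C_1/\Lambda$ to big variables.*

*For some constraints, called strained, a remainder $C_2/\Lambda$ is left uncharged. A strained constraint violates (10), and $\sum|\Delta_j|\ge\delta_1/3$ over its non-raised variables. The constant $C$ does not depend on $\delta$.*

To prove this, note that the density of $\tau_a$ with respect to $\bigotimes p_j$ is
$$
c_a\theta^{-|\sigma|}1_{|\sigma|\in A}\,(1+O(\varepsilon^8)),\qquad c_a=1+O(1/\Lambda). \tag{13}
$$
Let $m$ be the $\nu$-mass of the variables of $a$ that are not big.

Suppose first that no variable is big and $|m-m_*|\le\delta_1$. Take $S=\partial a$ in (12). On the segment from $p$ to $\nu$, the mixed second derivatives of the multilinear function $\Phi_S$ are $\varphi+O(\varepsilon^8+|\Delta_j|+|\Delta_k|)$, with $\varphi$ independent of $j,k$. By (13) and Poisson approximation, $\varphi$ is within $O(\delta+1/\Lambda)$ of a value of the second derivative just mentioned, so $\varphi<0$. Taylor's formula gives $\ell_a\le C\sum\Delta_j^2+C\varepsilon^8(\sum|\Delta_j|)^2$, which suffices.

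In all other cases, use (13) and (9) with the big variables as the coarse ones:
$$
\ell_a\le\lambda_*\sum_{\rm big}\nu_j+C\sum_{\text{raised, not big}}\nu_j^2+\frac C\Lambda-(1-\Xi_a).
$$
If some variable is big and $m\ge m_*/2$, Lemma 1(b) gives $1-\Xi_a\ge\delta/C$, which absorbs all terms of order $1/\Lambda$. If none is big and the raised variables have $\nu$-mass at least $\delta_1/2$, charge $C/\Lambda$ to them. The remaining constraints are the strained ones, and they have the stated properties.

*Step 3: the defects lie in finite islands.* This construction is in the spirit of [7,13]. Call a variable *flagged* if one of its constraints is not sound, and put
$$
\Gamma_j=\begin{cases}Kl_j&j\text{ flagged},\\ \Lambda^2&j\text{ short and not flagged},\\ \varepsilon^{1/2}&j\text{ long and not flagged}.\end{cases}
$$
A constraint is *exposed* if some path starting from it has $\prod\Gamma_j>\varepsilon^{-1/2}$. It is *unsafe* if it is exposed, or is joined to an exposed constraint through short variables. Otherwise it is *safe*. An *island* is a connected component of the unsafe constraints together with their variables. We claim that all islands are almost surely finite.

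An infinite island contains a ray. Take a long initial segment of it. Each long variable of the segment lies in a subtree of degree at most 4 with $\prod\Gamma_j>1$, obtained by joining it through short variables to an exposing path. These subtrees meet the ray in intervals. A minimal covering subfamily therefore splits into two families of disjoint subtrees. Keep one that covers at least half of the long variables of the segment, and take its union with the segment.

Every flagged variable is within distance 3 of a bad vertex. Add such connecting paths for a maximal set of flagged variables of the union at mutual distance above 10. We obtain arbitrarily large subtrees $\mathcal S$, of degree at most 10 and containing the start of the ray, such that
$$
\prod_{\rm short}\Lambda^2\prod_{\rm long}\varepsilon^{1/4}\prod_{\rm bad}K^{C'}\prod_{l_j>\Lambda^{3/2}}l_j\ \ge1. \tag{14}
$$
Here $C'$ is an absolute constant.

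Condition on $\mathcal S$ and on the degrees of its variables. The subtrees hanging off $\mathcal S$ are independent. Apart from variables of degree above $\Lambda^{3/2}$, a vertex of $\mathcal S$ can be bad only if its own hanging subtrees realize an event of probability at most $K^{-L/C}$, with $C$ independent of $L$. Indeed at most 10 of its inputs lie in $\mathcal S$. Violating either counting condition then needs $L-10$ rare inputs, whose expected number is at most $K^{-1/C}$. The two truncated sums have means within $\varepsilon^{10}$ of $\mu$ and of $0$, so Bernstein's inequality applies to them.

Raise the left side of (14) to the power $12/\gamma$, sum over $\mathcal S$, and take expectations. For large $L$, each factor coming from one of these rare events has mean at most 2. Each variable brings at most $CKl^{10}$ choices, and its averaged contribution is at most $K^{-1/10}$. For short variables this follows from the second condition in (3). For long ones it follows from the third condition and the factor $K^{-3}$. Subtrees with $n$ variables thus contribute at most $2(CK^{-1/10})^n$, which proves the claim.

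*Step 4: assigning the charges.* Safe constraints have no flagged variable, so they are sound. The plain safe constraints use (III).

The other safe constraints form components joined by short variables. Since none of them is exposed, and each short variable in them has at most $L^2$ short neighbors, a component has $n=K^{o_K(1)}$ short variables. Choose one uniformly as a root. Apply (II′) in each constraint, with $i$ the variable nearest the root, and average over the root. Finally mix in the uniform charge with weight $\varepsilon$. Each short variable of the component is charged at most $(1-1/n+2\Lambda\varepsilon)D_j$, which is enough. Each long one is charged at most $(1-q\varepsilon)D_j$ by each such constraint.

Let $U$ be the set of strained safe constraints. By (10), $|U|<u_0M$. Collect a *payment* $D_j/10$ from every non-raised variable adjacent to $U$ whose constraints are all plain. Each of these has $|\Delta_j|\le\varepsilon^6$. By (8), the paying variables with $n_j(U)\le\kappa\Lambda$ satisfy
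$$
\sum_{a\in U}\sum_{j\in\partial a}|\Delta_j|\ge\delta_1|U|/5-X.
$$
Use $D_j\ge\alpha|\Delta_j|-\alpha^2\max(\nu_j,p_j)/2$ with $\alpha=\delta_1/(10R)$. The payments total at least $(|U|/C-X)/(10\kappa\Lambda)$. For small $\kappa$ they cover the remainders $C_2|U|/\Lambda$, up to $X$.

Now root each island at a variable, and give the root a fictitious parent constraint that charges nothing. Choose $z_b\in(0,2\varepsilon]$ for all these constraints so that:

- $z_b\ge\varepsilon^2$ if a child of $b$ lies in a safe constraint;
- $z_b\ge\Gamma_jz_{b'}$ if $j$ is a child of $b$ and $b'$ is a child of $j$.

This is possible because the island is finite and, safe constraints not being exposed, the least nonnegative solution is at most $\varepsilon$.

Put $w_b=\min(1,z_b/\varepsilon^2)$. With $i$ the parent of $b$, use the following mixtures of charges.

| constraint $b$ | charge |
|---|---|
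| not sound | $(1-z_b)\,\text{rooted}+z_b\,\text{uniform}$ |
| sound, not plain | $(1-z_b)\big[(1-w_b)\text{(II)}+w_b\text{(II}')\big]+z_b\,\text{uniform}$ |
| sound and plain | $(1-w_b)\text{(II)}+\tfrac12w_b\text{(II}')+\tfrac12w_b\text{(III)}$ |

If such a $b$ is strained, its non-raised, non-shared children have $\sum D_j\ge1/C$. They absorb its remainder at a charge $CD_j/\Lambda$ each.

The resulting bounds are as follows. A child $j$ is always charged at most $(1-qz_b)D_j$. If $b$ is sound, $j$ is not raised, and $b$ is plain or $j$ is shared in $b$, the bound improves to $(1-w_b/3)D_j$. The parent $i$ is always charged at most $C\varepsilon^{-2}z_bD_i$. If $b$ is sound and $i$ is not raised, this improves to $2z_bD_i$, and to $C\varepsilon^3w_bD_i\le C\varepsilon z_bD_i$ if $b$ is also plain.

We now check each remaining variable $j$. Let $b$ be its parent, if any, and let $z'$ be the largest value of $z$ among its children.

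1. *$j$ is flagged or short.* It lies in no safe constraint. Its children charge at most $Cl_j\varepsilon^{-2}z'D_j$ if it is flagged, and at most $2l_jz'D_j$ otherwise. In both cases the coefficient is less than $qz_b$.

2. *$j$ is long, neither flagged nor raised, and lies in no safe constraint.* If $b$ is plain or $j$ is shared in $b$, use $2l_jz'<w_b/3$. Otherwise all children of $j$ are plain, and $Cl_j\varepsilon z'<qz_b$.

3. *$j$ is long, not raised, and lies in a safe constraint.* Here $w_b=1$.
   - If all constraints of $j$ are plain, the total with the payment is at most $(2/3+1/10+o_K(1))D_j$.
   - If exactly one is not plain, it charges at most $(1-q\varepsilon^2)D_j$, and each of the others at most $C\varepsilon^3D_j$.
   - If several are not plain, $j$ is shared everywhere, and each charge is at most $5\varepsilon D_j$.

4. *$j$ is raised, not big and not flagged.* Its charges total at most $\nu_j(Cl_j\nu_j+C\sqrt\Lambda)+o_K(1)D_j$. If $l_j\nu_j\le\sqrt\Lambda$, this is $o_K(1)D_j$. Otherwise $\nu_j\ge1/\Lambda$, so $D_j\ge\lambda_*l_j\nu_j/2$, and a small $\delta$ suffices.

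5. *$j$ is big and not flagged.* Here $\lambda_*l_j\nu_j-Cl_j/\Lambda\le D_j\le Cl_j$. At most $L+1$ constraints charge up to $C$ each, and every other charges at most $\lambda_*\nu_j-C_1/\Lambda$. Since $l_j\ge\Lambda/20$, a large $C_1$ suffices.

Every variable thus keeps a positive fraction of $D_j$. Sum within each finite island, and then over the tree. By (11), $B(\nu)\le B(p)+X$. If $X=0$, equality forces every $D_j$ to vanish. ∎

From now on $K$ is fixed, and constants may depend on it.

***First and second moments –*** Let $\mathcal T$ be the event that the empirical neighborhood distribution is within $o(1)$ of that of the tree, for a sufficiently slow $o(1)$. It holds whp.

**Proposition 5.** *Take tame degrees, and put $s=s(Q)$.*

*(a) $E[Z;\mathcal T]\le e^{N\max(s,\varsigma)+o(N)}$.*

*(b) If the support of $Q$ has greatest common divisor 1, then $E[Z;\mathcal T]\ge e^{Ns-o(N)}$. If also $s>\varsigma$, then $P(Z\ge e^{Ns-o(N)})\ge e^{-o(N)}$.*

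*(c) Suppose $s>\varsigma$. For all $k$ and $\varepsilon>0$ there are $\alpha,\delta>0$ such that, except with probability $e^{-\delta N}$, every set of at least $e^{N(s-\delta)}$ solutions is spread. This means that on all but $\varepsilon N^k$ of the $k$-tuples of variables, every pattern has frequency at least $\alpha$ in the set. This remains true whenever the empirical degree law is within $\delta$ of $Q$, with the same exponential moment bound.*

*Proof.* We count within classes of graphs with given neighborhoods, as in [7,14].

*Types.* At level 0 all edges have the same type. The level-$n$ type of a vertex is the ordered list of the level-$n$ types of its edges, together with a mark if it carries one. The level-$(n+1)$ type of an edge records the level-$n$ types of its two ends and its positions in their lists. By induction, any rematching that preserves level-$n$ edge types preserves all level-$n$ types. Given these types, the matching is therefore uniform within each edge type.

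For a solution $\sigma$, let $\nu_i$, $\nu_a$, $\nu_e$ be its empirical laws over the variables, constraints and edges of the same type as $i$, $a$, $e$. Put
$$
\Psi(\sigma)=\sum_ih(\nu_i)+\sum_ah(\nu_a)-\sum_eh(\nu_e).
$$
Let $n_\omega$ be the number of objects of type $\omega$, and put $\Omega=2^K\sum_\omega\log(1+n_\omega)$. The usual bounds on multinomial coefficients give $E[\sum_\sigma e^{-\Psi(\sigma)-\Omega}\mid\text{types}]\le1$, the sum being over solutions. Along locally convergent instances $\Omega=o(N)$, uniformly in binary marks.

Mark the variables by $\sigma$, and define $\nu'$, $\Psi'$, $\Omega'$ for a second solution $\sigma'$ at a higher level. Conditioning twice gives
$$
E\sum_{\sigma,\sigma'}e^{-\Psi(\sigma)-\Omega-\Psi'(\sigma')-\Omega'}\le1. \tag{15}
$$

*Choice of levels.* On a uniformly random edge, $\nu_e$ is a bounded martingale in $n$. The averages over vertex types are conditional expectations lying between consecutive levels. Among $n_0$ consecutive levels, one has mean square increment at most $1/n_0$. Choose such a level in $[0,n_0)$ for $\sigma$ and in $[n_0,2n_0)$ for $\sigma'$, and let $n_0\to\infty$ slowly. Then $\nu$ and $\nu'$ are pseudomarginals, with $\Psi=B(\nu)+o(N)$ and $\Psi'=B(\nu')+o(N)$. The choice costs a factor $n_0^2$ in (15).

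If $\nu$ is not undecided, then $\sigma$ is within degree-weighted distance $u_1M/2$ of the rounding of $\nu$. There are $e^{o(N)}$ possible roundings, since each is constant on types. Hence there are at most $e^{o(N)}Z_{\rm st}$ such $\sigma$, and likewise for $\sigma'$ given $\sigma$.

Put $Y=(Z-e^{o(N)}Z_{\rm st})_+1_{\mathcal T}$. At least $Y^2$ pairs have both $\nu$ and $\nu'$ undecided. Proposition 4 and (15) give
$$
E[Y^2e^{-2X}]\le e^{2Ns+o(N)}. \tag{16}
$$

(a) This follows from (16), Cauchy–Schwarz and Lemma 3.

(b) Condition on typical level-$n$ types. Take the best branch, and replace $p_i$ and $\tau_a$ by their conditional means on the tree given the type. Draw values for the variables and patterns for the constraints independently from these laws. By the tower property, the numbers of ones on the two sides of each edge type agree, up to $o(N)$ in total.

There are $\exp(\sum h(p_i)+\sum h(\tau_a)-o(N))$ typical labelings. A random matching respects a given one on all but $o(N)$ edges with probability $\exp(-\sum_eh(p_e)-o(N))$, where $p_e$ is the mean given the edge type. An assignment and a matching are compatible in this way with only $e^{o(N)}$ labelings. Now let $n\to\infty$ slowly. Since $p$ and $\tau$ are functions of the tree, the expected number of assignments violating $o(N)$ constraints is at least $e^{Ns-o(N)}$ on $\mathcal T$.

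Give each constraint a target sum in $A$, equal to its present sum if it is satisfied. By the assumption on the divisor, flipping $o(N)$ variables makes $\sum l_i\sigma_i$ equal to the sum of the targets. At most $v=o(N)$ constraints then miss their targets.

Choose $v$ constraints uniformly and rematch their half-edges uniformly. This preserves the law of the instance and its local limit. It produces a solution with probability at least $\binom Mv^{-1}2^{-Kv}=e^{-o(N)}$. This proves the first claim.

If $s>\varsigma$, then $EY\ge e^{Ns-o(N)}$. The second claim follows from (16), Lemma 3(b) and Hölder's inequality:
$$
\tfrac12EY\le E[Y^2e^{-2X}]^{1/2}\,E[e^{4X}]^{1/4}\,P(Y\ge\tfrac12EY)^{1/4}.
$$

(c) Choose $\alpha$ so that, for every branch, $k$ independent copies of $p_i$ give every pattern a product weight at least $3|Y_*|\alpha$, except with probability $\varepsilon/2$.

Suppose the claim fails with $\delta\to0$. Lemma 3, (15) and Markov's inequality let us choose counterexamples that converge locally and satisfy (7). We may also require $X=o(N)$, $Z_{\rm st}\le e^{N\varsigma+o(N)}$, and that the sum in (15) is at most $e^{o(N)}$.

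Sort the given solutions by the point of $\theta_*Y_*$ nearest to $\sum l_i\sigma_i/M$, and keep the largest class. Almost all pairs in this class are undecided and have $\Psi'\ge Ns-o(N)$. By Proposition 4, $\nu'$ converges to the branch $p$ of that class.

Let $\tilde p_i$ be the conditional mean of $p_i$ given the unmarked level-$n_0$ type. Since $\sigma_i-\tilde p_i$ is a function of the marked type, almost all pairs satisfy
$$
\sum_i(\sigma_i-\tilde p_i)(\sigma_i'-\tilde p_i)=\sum_i(\sigma_i-\tilde p_i)(\nu_i'-\tilde p_i)=o(N).
$$
The $j$th moment of this overlap, divided by $N^j$, is the mean square over $j$-tuples of the class average of $\prod(\sigma_i-\tilde p_i)$. So on almost every $k$-tuple the law of the class is close to the product law. This is a contradiction. ∎

***From rare to typical –*** Let $Q$ be admissible with $Q(0)=Q(1)=0$, and take tame degrees with this limit. Let $H$ be the instance with its last $\lfloor\eta M\rfloor$ constraints removed. Its degree law tends to the binomial thinning $Q^\eta$ of $Q$. For small $\eta$ this law is admissible, and $\varsigma(Q^\eta)=O(\eta^2)$.

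**Proposition 6.** *Let $\eta>0$ be small, and suppose that $s=s(Q^\eta)>\varsigma(Q^\eta)$. Then $H$ has at least $e^{Ns-o(N)}$ solutions whp.*

*Proof.* We bound the moment of order $3/2$ of the entropy lost by adding one constraint. The device of removing a variable and restoring its constraints in shortened form also appears in the recent proof of the satisfiability conjecture [8].

Here $l_j\le\log N$ counts all half-edges of $j$, used or not. Constants may depend on $\eta$, but not on the parameters $k$ and $\varepsilon$ below unless indicated. Until the last paragraph, a constraint that repeats a variable is ignored.

*States.* A state specifies three things:

- a set of deleted variables, held at 0;
- a number of *base* constraints of the original kind;
- a list of *extra* constraints, each of arity at most $K$, with allowed set $A-n$ for some $0\le n<r_0$.

The slots are injected uniformly into the half-edges of the undeleted variables. The unused half-edges form the *pool*. A state has *depth* $d$ if it differs from that of $H$ in at most $d\log^3N$ variables and constraints. We only use $d\le10\log N$, so the pool has at least $\eta N$ elements. The *rank* $b$ is 0, 1 or 2 according as the smallest arity is at least $K-1$, equal to $K-2$, or smaller.

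The base is distributed as $H$ with $o(N)$ fewer constraints, conditioned on an event of probability $e^{-o(N)}$. Except with superexponentially small probability, at most $N/\sqrt{\log N}$ of its constraints are ignored. We apply Proposition 5(c) with a union bound over their positions, and pass to the pool by Cauchy–Schwarz.

This gives, for each $\varepsilon>0$, numbers $\alpha,\delta>0$ with the following *spread property*. Except with probability $e^{-\delta N}$, in every set of at least $e^{N(s-2\delta)}$ solutions of the base, each pattern has frequency at least $\alpha$ on all but a fraction $\varepsilon$ of the $K$-tuples from the pool.

Take $\delta<s$, and put $\mathcal L=\max(\log Z,N(s-\delta))$. The *cost* of an added condition is the resulting decrease of $\mathcal L$, which is at most $N$. We weight by $f=\exp(\beta\mathcal L(\text{base}))$. Here $\beta>0$ is small enough that $\alpha^\beta\ge1-\varepsilon$, $2^\beta\le1+\varepsilon$ and $\beta<\delta$. Failure of the spread property is then negligible under this weight too.

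*Deleting a variable.* Sample a half-edge from the pool. Reveal its variable $j$ and the slots that $j$ occupies. Setting $j$ to 0 gives a new state, in which the constraints of $j$ are shortened and extra, or dropped if they repeat $j$. Its weight $f'$ satisfies
$$
f\le2^\beta f',\qquad E[f'\mid\text{revealed}]\le e^{3\varepsilon l_j}E[f\mid\text{revealed}]. \tag{17}
$$
The first bound holds because $j$ has two values. For the second, restore the shortened base constraints one at a time and use the spread property.

Given the instance, $e^{l_j/5}$ has bounded mean. The rank can increase only by one, and only if $j$ lies in an extra constraint, which has probability $N^{-1+o(1)}$. By (17), one deletion multiplies $E[N^{0.8b}f]$ by at most $1+\varepsilon'$, where $\varepsilon'\to0$ with $\varepsilon$. With an additional weight $e^{l_j/10}$, the factor is at most $C$.

*A closed system of inequalities.* Consider three operations, each on uniformly sampled half-edges of the pool:

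- operation $0$ sets one variable to 0;
- operation $1$ sets $r\le r_0$ variables to 1, its cost counting as 0 if two of them coincide;
- operation $+$ adds an extra constraint, which is included in the rank.

Let $\rho_0(d)$, $\rho_1(d)$, $\rho_+(d)$ be the corresponding suprema, over states of depth $d$, of
$$
E\big[f\cdot\text{cost}^{3/2}\big]\big/\big(N^{0.8b}Ef\big).
$$
This ratio is at most 1 in rank 2.

The cost of setting $j$ to 0 is at most $\log2$ plus the costs of restoring its shortened constraints. Minkowski's inequality and (17) give
$$
\rho_0(d)\le C\big(1+\rho_+(d+1)\big). \tag{18}
$$

To set $r$ variables to 1, delete them with all their constraints. Consider one of these constraints, with allowed set $A'$, that contains $n$ of them.

- If $n<\min A'$, restore it shortened, with allowed set $A'-n$.
- If $n=\min A'$, set the variables in its other slots to 0.
- The case $n>\min A'$ needs two sampled variables in one extra constraint. It has probability $N^{-2+o(1)}$ given the instance, and contributes $o(1)$.

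We use at most $K\sum l_j$ operations, with the sum over the $r$ variables. For small $\varepsilon$, the change of weights is at most $Ce^{\sum l_j/20}$. Hence
$$
\rho_1(d)\le C\big(1+\rho_0(d+1)+\rho_+(d+1)\big). \tag{19}
$$

Now add a constraint of arity $K'\ge K-2$ whose least allowed sum is $r\ge1$. Fix an instance with the spread property and with $\log Z>N(s-\delta)$. Fix also $t\ge\log(2^r/\alpha)$. Call a $K'$-tuple *costly* if the constraint on it costs more than $t$.

Whichever $r$ or fewer half-edges are prescribed, at most a fraction $2\varepsilon$ of their completions are costly. Indeed we may condition on their most frequent pattern, which has at most $r$ ones, and complete it to a pattern with exactly $r$ ones.

Sample $k$ half-edges from the pool. Call a $K'$-subset of the sample *isolated* if it is costly, its variables occur only once in the sample, and every costly subset meets it in at least $r+1$ elements. If $\varepsilon$ is small in terms of $k$, a costly subset is isolated with conditional probability at least $1/2$. There are never more than $Ck^{K'-r-1}$ isolated subsets.

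Let $W$ be the cost of setting the whole sample to 0. For an $r$-subset $I$, let $W_I$ be the cost of setting $I$ to 1 after the rest has been set to 0. Put $W_I=0$ if a variable of $I$ is repeated in the sample. If an isolated subset contains $I$, then $W+W_I>t$. Taking the expected number of isolated subsets gives
$$
P(\text{cost}>t)\le Ck^{-r-1}\,P\big(W+\max_IW_I>t\big).
$$

Integrate in $t$ and average with the weight $f$. The variable $W$ is a sum of at most $k$ costs, and there are at most $k^r$ sets $I$. For $\varepsilon$ small in terms of $k$, the deletions change the weights by a factor at most 2. Therefore
$$
\rho_+(d)\le C_\alpha+Ck^{-1/2}\big(\rho_0(d+1)+\rho_1(d+1)\big). \tag{20}
$$

Choose $k$ large, and then $\varepsilon$ small. Inequalities (18)–(20) give $\rho_+(d)\le C_\alpha'+e^{-1}\rho_+(d+3)$. Iterate $\lceil2\log N\rceil$ times and use $\rho_+\le N^{3/2}$. This shows that $\rho_+(1)$ is bounded, uniformly in $N$ and in small $\beta$.

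*Concentration.* The instance $H$ is a function of a uniform permutation of the $n=KM$ half-edges. We use the modified logarithmic Sobolev inequality for random transpositions [15]. It states that there is a universal $C$ such that every positive $f$ on the symmetric group satisfies
$$
\operatorname{Ent}f\le Cn\,E\big[(f-f^\pi)(\log f-\log f^\pi)\big],
$$
where $f^\pi$ is the value after a uniformly random transposition.

Apply it to $f=e^{\beta\mathcal L(H)}$. Let $H^-$ omit the at most two constraints affected by $\pi$, and let $D$ and $D^\pi$ be the costs of restoring them in the two ways. Since $\min(x,x^2)\le x^{3/2}$, the integrand is at most $f(H^-)\,\beta^{3/2}\max(D,D^\pi)^{3/2}$. The spread property gives $Ef(H^-)\le CEf(H)$. The bound on $\rho_+(1)$ thus yields $\operatorname{Ent}f\le CN\beta^{3/2}Ef$.

The derivative of $\beta^{-1}\log Ef$ is $\operatorname{Ent}f/(\beta^2Ef)$. Integrating, for all small $\beta$,
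$$
\beta^{-1}\log Ee^{\beta\mathcal L}\le E\mathcal L+CN\sqrt\beta .
$$
With Proposition 5(b), this gives $E\mathcal L\ge Ns-o(N)$. It also gives $\mathcal L\le E\mathcal L+o(N)$ whp. Since $0\le\mathcal L\le N$, we conclude that $\mathcal L\ge Ns-o(N)$ whp, and then $\mathcal L=\log Z$.

It remains to impose the ignored constraints, whose number $v$ is bounded in probability. Fix their positions and condition on the other constraints. By Proposition 5(c), applied as above, at most $\varepsilon N^{v(K-1)}$ tuples of length $v(K-1)$ are not spread. The $v$ constraints each repeat a variable and fall on such a tuple with probability at most $(C_v\sqrt\varepsilon+o(1))N^{-v}$. Further coincidences have probability $o(N^{-v})$. Sum over the $O(N^v)$ positions and let $\varepsilon\to0$. The ignored constraints thus reduce $\log Z$ by an amount bounded in probability. ∎

***Location of the threshold –*** The instance $H$ has some variables of degree one, and we first *prune* them. Remove $\lfloor\eta M\rfloor$ further constraints one at a time. At each step take the constraint of the first variable of degree one if there is such a variable, and a uniformly random constraint otherwise. The instance stays uniform given its degrees.

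Let $V_n$ be the number of variables of degree one after $n$ steps. For small $\eta$, whp $V_0\le\eta M/10$. By (3), each step creates on average less than $K^{-1/10}$ new ones, and
$$
E[2^{V_{n+1}}\mid\text{past}]\le1.01\,(2^{V_n}+1)/2 .
$$
So with probability at least $0.9$ the final instance $H'$ has no variable of degree one.

The random half-edges removed can be read off a uniform ordering of all half-edges. On the event above, $H'$ has lost an initial segment of this ordering, of relative length between $\eta-o(1)$ and $2\eta$, together with the variables left with fewer than two half-edges. Whp at most $\eta M/10$ variables are lost, and then
$$
Z(H')\ge2^{-\eta M/10}Z(H). \tag{21}
$$

We also need the effect of the constraints missing from $H$. Unimodality, as in Lemma 1, shows that a binomial variable with $K$ trials lies in $A$ with probability at most $1/2$. Comparing with independent slots gives, for the full instance,
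$$
E[Z\mid H]\le2^{-\eta M+o(N)}Z(H). \tag{22}
$$

*Proof of Theorem 2.* Suppose $s(Q)<0$. Then $s(Q^\eta)<0$ for small $\eta$, and Proposition 5(a) gives $Z(H)\le e^{O(\eta^2)N}$ whp. By (22), $Z=0$ whp.

Suppose $s(Q)>0$. The upper bound is Proposition 5(a), with $\varsigma=0$. For the lower bound we must reach the prescribed degree sequence exactly. We use the fact that splitting a variable into several variables loses no solution and preserves the uniformity of the matching.

Let $\eta\ll\zeta\ll1$ and $n=\lfloor\zeta N\rfloor$. From the prescribed sequence remove $n$ variables of degree 2 and $n$ of degree 3. Add a reservoir of $\lfloor\zeta'Ne^{-3l}\rfloor$ variables of each degree $l\ge100$. Choose $\zeta'$, and add $o(N)$ variables of degrees 100 and 101, so that the new number $M'$ of constraints satisfies $M'-2\lfloor\eta M'\rfloor=M$.

The new degree law is close to $Q$. By Proposition 6 and (21), the pruned instance $H'$ has $M$ constraints and at least $e^{N(s(Q)-o_\zeta(1))}$ solutions whp.

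Call an original variable *damaged* if it has lost a half-edge. The number of damaged variables of degree $l$ is at most $\min(2\eta KM',CNe^{-10l})\le C\sqrt\eta\,Ne^{-5l}$, and is zero for $l>(\log N)/9$. For all smaller $l$, Chebyshev's inequality shows that whp at least $\zeta''Ne^{-4l}$ reservoir variables of degree $l+100$ are intact, where $\zeta''$ depends only on $\zeta$.

We can therefore fix a degree sequence for $H'$ that has these properties and no degree one, and for which the bound on the number of solutions still holds whp. Recreate each damaged variable by splitting it off its own intact reservoir variable.

What remains of the reservoir and of the damaged variables consists of pieces of size at least 2, with total size $5n$. All but $O(\sqrt\eta)N$ of this total lies in pieces of size at least 100. The number of odd pieces is less than $n$ and has the parity of $n$. Split a variable of degree 3 off each odd piece. Split off further ones in pairs until there are $n$, and cut the rest into variables of degree 2. This restores the prescribed sequence. Finally let $\zeta\to0$. ∎

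*Proof of Theorem 1.* In the window, the relation $\mu=(K-1)\hat E\theta^{l-1}$ gives $c(\theta-\theta_*)=t+\log y_*+o_K(1)$. Also $K\hat E[\theta^l/l]=(y_*+o_K(1))/c$. By (4), the branch of $y_*$ has
$$
\frac K{\bar l}\,s=\frac{y_*}{c}\big(1-\log y_*-t+o_K(1)\big).
$$
Thus $s(Q_c)$ changes sign in the window. Since $\bar l=c+o_K(1)$, every zero has the stated expansion.

*The zero is unique.* Suppose $s(Q_c)\ge0$. A random thinning of an instance in $\mathcal T$ converges locally to the tree of $Q_c^\eta$. Proposition 5(a,b) and (22) therefore give, for small $\eta$,
$$
s(Q_c^\eta)\ge s(Q_c)+\eta(\bar l/K)\log2 .
$$
So Proposition 6 applies, and by (21) whp $Z(H')\ge e^{Ns(Q_c)+\eta M/2}$.

Thinning a truncated Poisson law and truncating again gives a truncated Poisson law. With probability at least $0.8$, the degree law of $H'$ is thus within $o(1)$ of $Q_{c'}$ for some $c'\in[(1-2\eta)c,(1-\eta)c]$. Fix such degree sequences for which the lower bound holds whp, with $c'$ converging along a subsequence. Proposition 5(a) gives $s(Q_{c'})>s(Q_c)$.

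Hence a nonnegative maximum of $s(Q_c)$ on a subinterval of the window can be attained only at its left end. By continuity the zero is unique, and Theorem 2 settles the window.

*Above the window.* Take $\theta=\theta_*+1/\Lambda$. At most $\theta^{-w}\prod_i(1+\theta^{l_i})$ assignments have $\sum l_i\sigma_i=w$. Comparing with independent slots gives, for typical degrees,
$$
\frac1M\log EZ\le K\hat E[\theta^l/l]+\max_y\big(\log G(y)-(1-R/K)\theta y\big)+o(1).
$$
With a constant $C_A$ depending only on $A$, the maximum is at most $-1/(C_A\Lambda)$, and the first term is at most $C_Ae^{-t_0}/\Lambda$ at $t=t_0$. The first term decreases with $c$. For large $t_0$ the sum is therefore negative everywhere above the window.

*Below the window.* It suffices to merge variables into a sequence covered by Theorem 2 with $s>0$, since we can then split them back. Set aside a tiny positive fraction of the variables of degrees 2 and 3. Merge the other short variables into groups of total degree between $\Lambda/20$ and $\Lambda/10$.

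After this merging, $K\hat E\theta_*^l\ge3R$. If $c\le\Lambda/2$, this holds because half of the half-edges lie on variables of degree at most $0.9\Lambda$. If $c>\Lambda/2$, the original long variables alone contribute at least $(1-o_K(1))\theta_*e^{t_0}$.

Now merge a suitable fraction of the long variables in random groups of $\lceil40/\lambda_*\rceil$, until $K\hat E\theta_*^l=2R$. The exponential moments stay bounded, and every subsequential limit law is admissible for large $C_0$.

Since $\theta_*y_*\le R$, every branch of such a law has $\theta<\theta_*$. By local concavity of $\log G$, the first two terms of (4) add up to at least $-K^{-1/C_A}$. The third is at least $1/(C_A\Lambda)$. Hence $s>0$. ∎

***Conclusions –*** For every fixed locked set of positive sums and all sufficiently large $K$, the replica symmetric entropy gives the exact satisfiability threshold of the truncated Poisson ensemble. Locking enters in two essential ways. It makes the shifted constraints strictly less favorable than the original one (Lemma 1), and it forces any two solutions to differ on a stopping set.

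We have not estimated $K_0(A)$. The proof does not cover the small arities tabulated in [1], or sets $A$ that grow with $K$. It also does not address the clustering threshold or algorithmic hardness.
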